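\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Counterfactual Density Projections without Empirical Process Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual density can be summarized by its projection onto a parametric family. Kennedy, Balakrishnan and Wasserman showed that a one-step estimator of this projection is asymptotically linear up to second-order nuisance error. We give an elementary proof of their theorem, for general models and distances. The new observation is that their smoothness condition on the population moment, applied at deliberately misspecified nuisance values, already makes the sample moment smooth. The only probabilistic tool then required is Chebyshev's inequality at fixed parameter values. Their Donsker condition and their condition on convergence of the derivative matrix can both be deleted. Separately, we show that the uniformity in their smoothness condition has to treat the pilot density as a nuisance in its own right, since the statement is otherwise false.
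\end{abstract}

\section{Introduction}

A treatment can change the skewness or the number of modes of an outcome distribution while leaving its mean alone. To describe such effects, \citet{kbw}, henceforth KBW, proposed estimating the member of a parametric family that is closest to the counterfactual density. Their main theorem (Theorem 3; we use the numbering of the 2021 arXiv version) concerns the root of a bias-corrected estimating equation. It says that the error of this root is a sample average of the efficient influence function, plus a term of second order in the nuisance errors.

At a fixed parameter value, such an equation is easy to analyze. Its bias has the product form familiar from doubly robust estimation, and under sample splitting its fluctuation is controlled by a variance calculation \citep{kbg,review}. The difficulty is that the root is random. The literature deals with this in two ways. One is to impose Donsker or entropy conditions, as in \citet[Theorem 5.31]{vdv} and \citet{vw07}. KBW follow this route: their Lemma 3 splits the equation into five terms, and controls the empirical process at the random root by Lemma 19.24 of \citet{vdv}. The other is to assume that the estimating function is smooth in the parameter, observation by observation, and to expand the sample equation, as in \citet{syrgkanis} and \citet{lr}. This is more elementary, but the smoothness it needs is not among the hypotheses of KBW.

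Here we show that enough smoothness for the second route follows from those hypotheses. KBW assume that the \emph{expected} estimating function is differentiable in the parameter, uniformly in the nuisance. If we rescale the propensity score and contaminate the outcome density with an arbitrary density $v$, the doubly robust bias becomes a multiple of an integral against $v$. A bound that holds for every $v$ holds for the integrand, and so at the observations. This replaces the Donsker condition, the weak convergence theory behind Lemma 19.24, and the five-term decomposition. Contamination is a classical device for computing influence functions \citep{hampel,in22}; we are not aware of its earlier use for the present purpose.

Sections \ref{sec:setup} and \ref{sec:target} give notation and define the target. Section \ref{sec:est} states the theorem and the two lemmas behind it. Section \ref{sec:illus} illustrates the uniformity condition. The complete proof of the theorem is in Appendices \ref{app:fixed}--\ref{app:thm}.

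\section{Setup}\label{sec:setup}

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,A,Y)\sim\Pb$, consisting of covariates, a discrete treatment and a continuous outcome, and let $\Pn$ be their empirical measure. Fix a treatment level $a$. Write $\pi(x)=\Pb(A=a\mid X=x)$, let $\eta(y\mid x)$ be the density of $Y$ given $X=x$ and $A=a$, and put
\[
p(y)=\int\eta(y\mid x)\,d\Pb(x).
\]
Under consistency and exchangeability, $p$ is the density of the counterfactual outcome $Y^a$. As in KBW, the statistical results use only the following.

\begin{assumption}[Positivity]
The propensity score $\pi(X)$ is almost surely bounded away from zero.
\end{assumption}

Integrals without a displayed measure are over the outcome space, with respect to $dy$, and conditional densities inside them are evaluated at $X$. We write $|\cdot|$ for the $\ell_1$ norm of a vector and for the induced matrix norm, which is the largest norm of a column. Nuisance errors are measured as in KBW (see their Remark 6):
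\[
\|\bar\pi-\pi\|^2=\E\{\bar\pi(X)-\pi(X)\}^2,\qquad
\|\bar\eta-\eta\|^2=\E\Big(\int|\bar\eta-\eta|\Big)^2,\qquad
\|q-p\|^2=\int(q-p)^2 .
\]

\section{Target Parameter}\label{sec:target}

Let $g(y;\beta)$ be a model that is differentiable in $\beta\in\R^d$; it need not contain $p$. The target $\beta_0$ minimizes the distance $\int F(p(y),g(y;\beta))\,dy$, where $F$ is twice differentiable. In the notation of KBW, $F(s,r)=rf(s,r)$. With subscripts denoting partial derivatives, define, for a density $q$,
\begin{align}
m(\beta;q)&=\int\frac{\partial g(y;\beta)}{\partial\beta}\,F_2\big(q(y),g(y;\beta)\big)\,dy,\label{eq:m}\\
\gamma(y;\beta,s)&=\frac{\partial g(y;\beta)}{\partial\beta}\,F_{21}\big(s,g(y;\beta)\big)
=\frac{\partial}{\partial\beta}F_1\big(s,g(y;\beta)\big).\label{eq:gamma}
\end{align}
Thus $\gamma$, which KBW call $\gamma_f$, is the derivative of the integrand of \eqref{eq:m} with respect to $q(y)$. We abbreviate $\gamma(y;\beta,q(y))$ to $\gamma(y;\beta,q)$ and $m(\beta;p)$ to $m(\beta)$. Following KBW, we take the integrals \eqref{eq:m} to exist and $\beta_0$ to solve $m(\beta_0)=0$.

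\section{Estimation and Inference}\label{sec:est}

\subsection{Estimator}

A nuisance value $\xi=(\bar\pi,\bar\eta,q)$ consists of a propensity score, a conditional density, and a pilot density for $p$. With $\bar w=\one(A=a)/\bar\pi(X)$ and $\gamma=\gamma(\cdot\,;\beta,q)$, the estimating function of KBW is
\[
\varphi(Z;\beta,\xi)=m(\beta;q)+\bar w\,\gamma(Y)+(1-\bar w)\int\gamma\bar\eta-\int\gamma q .
\]
At the truth $\xi_0=(\pi,\eta,p)$ we write $\phi(Z;\beta)=\varphi(Z;\beta,\xi_0)-m(\beta)$. This is their influence function $\phi_a(\gamma_f(Y;\beta))$. As in their Remark 5, the estimate $\hat\xi=(\hat\pi,\hat\eta,\hat p)$ is computed on an independent training sample, which is held fixed under $\Pb$. The estimator $\hat\beta$ is any approximate root of the sample moment:
\begin{equation}\label{eq:root}
M_n(\hat\beta)=o_\Pb(n^{-1/2}),\qquad M_n(\beta)=\Pn\varphi(Z;\beta,\hat\xi).
\end{equation}

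It is convenient to center $\gamma$ under the true density. Put
\[
c(y;\beta,q)=\gamma(y)-\int\gamma p,\qquad \widetilde m(\beta;q)=m(\beta;q)+\int\gamma\,(p-q).
\]
Then
\begin{align}
\varphi(Z;\beta,\xi)&=\widetilde m(\beta;q)+\bar w\,c(Y)+(1-\bar w)\int c\,\bar\eta,\label{eq:centered}\\
\Pb\varphi(Z;\beta,\xi)&=\widetilde m(\beta;q)+\Pb\Big\{\Big(\frac{\pi}{\bar\pi}-1\Big)\int c\,(\eta-\bar\eta)\Big\}.\label{eq:bias}
\end{align}
The second line is the usual doubly robust bias formula. It follows from the first by conditioning on $X$ and using $\Pb\int c\,\eta=\int c\,p=0$.

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:main}
Let $\mathcal Q$ be any set of densities containing $p$ and the possible values of $\hat p$. Assume:
\begin{enumerate}
\item There are constants $B\ge1$ and $\delta\ge0$ such that $1/\hat\pi\le B$, and such that $|\gamma(y;\beta,s)|\le B$ and $|\partial\gamma(y;\beta,s)/\partial s|\le\delta$ for all $y$, all $\beta$, and all $s$ between $p(y)$ and $\hat p(y)$.
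\item The errors $\hat\beta-\beta_0$, $\|\hat\pi-\pi\|$, $\|\hat\eta-\eta\|$ and $\delta\|\hat p-p\|^2$ are $o_\Pb(1)$.
\item For some $\rho>0$, the map $\beta\mapsto\Pb\varphi(Z;\beta,\xi)$ is differentiable at $\beta_0$, uniformly over $\xi$ with $\|\bar\pi-\pi\|+\|\bar\eta-\eta\|\le\rho$, $\bar\pi\ge\pi/2$ and $q\in\mathcal Q$. For $\xi=\xi_0$ its derivative $V$ is nonsingular.
\end{enumerate}
Then, with $r_n=\|\hat\pi-\pi\|\,\|\hat\eta-\eta\|+\delta\|\hat p-p\|^2$,
\begin{equation}\label{eq:main}
\hat\beta-\beta_0=-V^{-1}(\Pn-\Pb)\phi(Z;\beta_0)+O_\Pb(r_n)+o_\Pb(n^{-1/2}).
\end{equation}
\end{theorem}

The conclusion is that of KBW's Theorem 3, and Conditions 1, 2 and 3 come from their Conditions 1, 3 and 4. We have deleted their Condition 2, that $\{\varphi(\cdot\,;\beta,\xi):\beta\in\R^d\}$ be Donsker for each fixed nuisance. We have also deleted their requirement that the derivative matrix at $\hat\xi$ converge to $V$. The last requirement in our Condition 2 is only a convenience, because \eqref{eq:main} is trivial where it fails (Appendix \ref{app:thm}).

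\begin{remark}\label{rem:reading}
KBW denote the nuisance by the pair $(\pi,\eta)$. Their estimating function also involves the pilot, which this pair does not determine: their default pilot averages $\hat\eta$ over an estimated covariate law, and their Remark 4 allows other choices. We therefore display the pilot as a third coordinate, and read their unrestricted uniformity condition as covering everything on which $\varphi$ depends. Condition 3 is a local version of that condition. For $L_2^2$ and Kullback--Leibler projections, $q$ cancels from $\varphi$ and the distinction disappears. For general distances it matters: if the pilot is instead tied to $\bar\eta$, the theorem is false, even with the Donsker condition (Proposition \ref{prop:tied}).
\end{remark}

\subsection{Expansions of the Sample Moment}

Theorem \ref{thm:main} comes from using \eqref{eq:bias} twice. The first use, at the estimated nuisance, is the standard calculation at a fixed parameter value, which is also part of KBW's argument.

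\begin{lemma}\label{lem:fixed}
Under Conditions 1 and 2, for each fixed $\beta$,
\[
M_n(\beta)=m(\beta)+(\Pn-\Pb)\phi(Z;\beta)+O_\Pb(r_n)+o_\Pb(n^{-1/2}).
\]
In particular, $M_n(\beta)\to m(\beta)$ in probability.
\end{lemma}

The second use, at misspecified nuisances, is the new step. For $G:\R^d\to\R^d$ and $t>0$, let $J_tG$ be the matrix with columns $\{G(\beta_0+te_j)-G(\beta_0)\}/t$, where $e_1,\dots,e_d$ is the standard basis. Let
\[
R_{t,u}G=G(\beta_0+u)-G(\beta_0)-(J_tG)u
\]
be the error of affine interpolation; it is linear in $G$. Condition 3 provides $\omega(t)\to0$ as $t\downarrow0$ such that every map $G=\Pb\varphi(Z;\cdot\,,\xi)$ it covers satisfies $|G(\beta_0+u)-G(\beta_0)-G'(\beta_0)u|\le\omega(t)|u|$ for $|u|\le t$. For these maps, therefore,
\begin{equation}\label{eq:omega}
|J_tG-G'(\beta_0)|\le\omega(t),\qquad |R_{t,u}G|\le2\omega(t)|u|\quad(|u|\le t).
\end{equation}

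\begin{lemma}\label{lem:smooth}
Under Conditions 1 and 3, there is a constant $C$ such that, for every $n$ and every small $t>0$, almost surely
\[
|R_{t,u}M_n|\le C\omega(t)|u|\quad\text{for all }|u|<t .
\]
\end{lemma}

Lemma \ref{lem:smooth} says that, near $\beta_0$, the sample moment is determined up to a small relative error by its values at $d+1$ fixed points. Lemma \ref{lem:fixed} supplies those values, and what remains is to invert a matrix.

\section{Illustration}\label{sec:illus}

The uniformity in Condition 3 can be checked from \eqref{eq:bias}. Consider KBW's two leading examples, the $L_2^2$ projection on a linear series and the Kullback--Leibler projection on an exponential family, with a bounded basis $b$. In both, $\widetilde m=m$ and $c$ is a constant multiple of $b-\int bp$. Changing $\xi$ then shifts $\Pb\varphi(Z;\beta,\xi)$ by an amount free of $\beta$, so uniformity is automatic. More generally, uniformity holds if $\gamma$ is bounded and both $\widetilde m$ and $\gamma$ have Lipschitz derivatives in $\beta$ near $\beta_0$, uniformly in $y$ and $q\in\mathcal Q$.

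Our proof uses uniformity at nuisance values that the estimator may never take. One might hope that the Donsker condition would allow a narrower reading than that of Remark \ref{rem:reading}. The next result, which plays no part in the proof of Theorem \ref{thm:main}, rules out two natural candidates.

\begin{proposition}\label{prop:tied}
Restrict the nuisance to triples with $q=\int\bar\eta(\cdot\mid x)\,d\Pb(x)$ and $1/\bar\pi\le B$. There are a distribution $\Pb$, a model $g$, a distance $F$, estimates $\hat\xi$ of this restricted form, and solutions $\hat\beta$ of \eqref{eq:root}, for which all four conditions of KBW's Theorem 3 hold but \eqref{eq:main} fails. In particular, uniformity over the values of $\hat\xi$ alone is also insufficient.
\end{proposition}

The reason is that the class $\{\varphi(\cdot\,;\beta,\hat\xi):\beta\in\R^d\}$ changes with $n$, even given the training sample, whereas Lemma 19.24 of \citet{vdv} concerns a single Donsker class. The step of KBW's proof that invokes this lemma thus needs a further argument. Lemma \ref{lem:smooth} makes that step unnecessary.

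\section{Discussion}

For a doubly robust estimating function, uniform smoothness of the population moment passes to the sample moment. This reduces KBW's theorem to a mean and variance calculation at fixed parameter values. The transfer relies on the form \eqref{eq:centered}, so it may be useful for other augmented inverse probability weighted equations. It also shows how much the uniformity condition asks. Discontinuous estimating functions, such as those for quantiles, do not satisfy it and need different arguments.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

Write $\hat c=c(\cdot\,;\beta,\hat p)$ and $c=c(\cdot\,;\beta,p)$; both are bounded by $2B$. Taylor's theorem applied to the integrand of \eqref{eq:m} gives $|\widetilde m(\beta;\hat p)-m(\beta)|\le\frac\delta2\|\hat p-p\|^2$. By \eqref{eq:bias} and Cauchy--Schwarz, therefore,
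\[
|\Pb\varphi(Z;\beta,\hat\xi)-m(\beta)|\le\tfrac\delta2\|\hat p-p\|^2+2B^2\|\hat\pi-\pi\|\,\|\hat\eta-\eta\| .
\]
Let $\hat w$ and $w$ be the weights for $\hat\pi$ and $\pi$. By \eqref{eq:centered}, $\varphi(Z;\beta,\hat\xi)-\phi(Z;\beta)$ equals a term free of $Z$ plus
\[
D=(\hat w-w)\Big\{\hat c(Y)-\int\hat c\,\hat\eta\Big\}+(1-w)\int\hat c\,(\hat\eta-\eta)+w\,(\hat c-c)(Y)+(1-w)\int(\hat c-c)\,\eta .
\]
It remains to show that $(\Pn-\Pb)D=o_\Pb(n^{-1/2})$. Since $\E(w\mid X)=1$,
\[
\Pb|D|\le4B^2\|\hat\pi-\pi\|+4B\|\hat\eta-\eta\|+6\int\min\{2B,\delta|\hat p-p|\}\,p .
\]
The last integral is at most $\delta\sqrt L\,\|\hat p-p\|+2B\int_{p>L}p$ for every $L>0$, so $\Pb|D|=o_\Pb(1)$. As $D$ is uniformly bounded, also $\Pb|D|^2=o_\Pb(1)$. Chebyshev's inequality, given the training sample, completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Condition on the training sample, and evaluate $c$ and $\widetilde m$ at $q=\hat p$. Let $\varepsilon=\min(1,\rho/3)$. For every density $v$, Condition 3 covers the nuisance value
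\[
\xi_v=\Big(\frac{\pi}{1+\varepsilon},\ (1-\varepsilon)\eta+\varepsilon v,\ \hat p\Big),
\]
and at this value \eqref{eq:bias} reads
\[
\Pb\varphi(Z;\beta,\xi_v)=\widetilde m(\beta)-\varepsilon^2\int c(y;\beta)\,v(y)\,dy .
\]
Let $|u|<t$. The integral vanishes for $v=p$, so \eqref{eq:omega} gives $|R_{t,u}\widetilde m|\le2\omega(t)|u|$. Applying \eqref{eq:omega} to a general $v$ then gives, with $K=4\omega(t)/\varepsilon^2$,
\begin{equation}\label{eq:allv}
\Big|\int R_{t,u}c(y;\cdot)\,v(y)\,dy\Big|\le K|u|\quad\text{for every density }v .
\end{equation}
Hence, for each $u$,
\begin{equation}\label{eq:pointwise}
|R_{t,u}c(y;\cdot)|\le K|u|\quad\text{for almost every }y .
\end{equation}

One null set of $y$ serves for all $u$. Indeed, by Fubini's theorem, for almost every $y$ the bound \eqref{eq:pointwise} holds for almost every $u$. This is enough if $\gamma$ is continuous in $\beta$. In general it is enough that $c(y;\cdot)$ be, at every point, the limit of its averages over shrinking cubes centered there. Every bounded gradient $\nabla h$ has this property: integrating in the $j$th coordinate turns the average of $\partial_jh$ over $\beta+[-s,s]^d$ into an average of quotients
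\[
\frac{h(\beta+z+se_j)-h(\beta+z-se_j)}{2s},\qquad |z|\le ds,
\]
which tend uniformly to $\partial_jh(\beta)$ by differentiability at $\beta$. So $\gamma$ has the property by \eqref{eq:gamma}, and $c=\gamma-\int\gamma p$ has it by bounded convergence.

Finally, by \eqref{eq:centered},
\[
M_n(\beta)=\widetilde m(\beta)+\Pn\Big\{\hat w\,c(Y;\beta)+(1-\hat w)\int c(y;\beta)\,\hat\eta(y\mid X)\,dy\Big\},
\]
and both weights are at most $B$ in absolute value. The outcomes with $\hat w\ne0$ have a density, so almost surely they avoid the null set. Using \eqref{eq:pointwise} at these outcomes, and \eqref{eq:allv} with $v=\hat\eta(\cdot\mid X_i)$, proves the lemma with $C=2+8B/\varepsilon^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

Let $\hat u=\hat\beta-\beta_0$ and fix a small $t>0$. By Lemma \ref{lem:fixed}, $J_tM_n\to J_tm$ in probability, and $|J_tm-V|\le\omega(t)$ by \eqref{eq:omega}. With probability tending to one we have $|\hat u|<t$, and then Lemma \ref{lem:smooth} gives
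\[
|M_n(\hat\beta)-M_n(\beta_0)-V\hat u|\le\{(C+1)\omega(t)+o_\Pb(1)\}\,|\hat u| .
\]
Since $t$ is arbitrary, $M_n(\hat\beta)-M_n(\beta_0)=\{V+o_\Pb(1)\}\hat u$. Now use \eqref{eq:root}, Lemma \ref{lem:fixed} at $\beta_0$, and $m(\beta_0)=0$ to obtain
\[
\hat u=-\{V^{-1}+o_\Pb(1)\}\big\{(\Pn-\Pb)\phi(Z;\beta_0)+O_\Pb(r_n)+o_\Pb(n^{-1/2})\big\}.
\]
This is \eqref{eq:main}, because $(\Pn-\Pb)\phi(Z;\beta_0)=O_\Pb(n^{-1/2})$. \qed

\medskip
To dispense with consistency of the pilot, note that $\hat u+V^{-1}(\Pn-\Pb)\phi(Z;\beta_0)$ is $o_\Pb(1)$, and hence $o_\Pb(\kappa_n)$ for some constants $\kappa_n\downarrow0$. So \eqref{eq:main} is trivial on the event $\delta\|\hat p-p\|^2>\kappa_n$, which depends only on the training sample. Replacing $\hat p$ by $p$ on this event gives a consistent pilot and leaves $M_n$ unchanged on the complement, where the proof above applies.

\subsection{Proof of Proposition \ref{prop:tied}}

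\paragraph{Construction.}
Let $X$ be constant, $A\equiv a$, $\hat\pi=\pi=1$, and $Y$ uniform on $[0,1]$. The restriction on the nuisance is then $q=\bar\eta$. Take $g(y;\beta)=1+\beta b(y)$ with $b(y)=y-\one(y\le1/2)$, so that $1/2\le|b|\le1$ and $\int b=0$.

For $k\ge k_0$, with $k_0$ large, put $\alpha_k=2^{-2^k}$, $n_k=\alpha_k^{-3}$ and $N_k=13^{n_k}$. Choose a smooth $H$ supported in $1/2<|x|<2$ with $H'(\pm1)=1$. Multiply $-\cos(N_kz)/N_k$ by a smooth cutoff, supported in $\alpha_k^2\le|z|\le\alpha_k/4$ and equal to one on $2\alpha_k^2\le|z|\le\alpha_k/8$, to obtain $U_k$ with $|U_k^{(j)}|\lesssim N_k^{j-1}$ for $j=0,1,2$. Set
\[
F(s,r)=\tfrac12(s-r)^2+W(s-1,r-1),\qquad W(x,z)=\sum_{k\ge k_0}\alpha_k^{5/2}H(x/\alpha_k)\,U_k(z).
\]
The terms of $W$ have disjoint supports in each variable, and $|W|\le(x-z)^2/4$, so the distance is comparable to $L_2^2$. The function $W$ is smooth off the origin. It is twice differentiable at the origin because $W=O(|x|^{5/2})$ and $\nabla W=O(|x|^{3/2})$. Direct calculation gives $m(\beta)=V\beta$ with $V=\int b^2$, so $\beta_0=0$ and $\phi(Z;0)=-b(Y)$. It also gives
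\[
\gamma=-b+b\,W_{12},\qquad \widetilde m(\beta;q)=V\beta+\int b\,\{W_2-(q-1)W_{12}\},
\]
where the derivatives of $W$ are evaluated at $(q-1,\beta b)$.

\paragraph{The hypotheses.}
Both $\gamma$ and $\partial\gamma/\partial s$ are bounded. On the support of the $k$th term, $|W_2|+|xW_{12}|\lesssim\alpha_k^{5/2}\le|z|^{5/4}$. So \eqref{eq:bias} with $\bar\eta=q$ gives $\Pb\varphi(Z;\beta,\xi)=\Pb\varphi(Z;0,\xi)+V\beta+O(|\beta|^{5/4})$, uniformly over the restricted nuisances. This is uniform differentiability, with derivative always equal to $V$.

For the Donsker condition, fix $q$. It suffices to treat the class $\{\sum_kh_{k,\beta}:\beta\in\R\}$, where
\[
h_{k,\beta}=n_k^{-1/2}\,b\,H'\{(q-1)/\alpha_k\}\,U_k'(\beta b).
\]
The function $h_{k,\beta}$ vanishes unless $\alpha_k^2\le|\beta|\le\alpha_k/2$, so at most one term is nonzero for each $\beta$. The $k$th class has an envelope $G_k$ equal to a constant times $n_k^{-1/2}\one_{E_k}$, where the sets $E_k=\{\alpha_k/2<|q-1|<2\alpha_k\}$ are disjoint. Moreover $|h_{k,\beta}-h_{k,\beta'}|\lesssim N_k|\beta-\beta'|G_k$.

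Write $\Gn=\sqrt n(\Pn-\Pb)$. By Theorem 2.14.1 of \citet{vw96}, a measurable class with envelope $G$ satisfies
\[
\E\sup_h|\Gn h|^2\lesssim\Big(\sup_Q\int_0^1\sqrt{1+\log\mathcal N_Q(\tau)}\,d\tau\Big)^2\,\Pb G^2 ,
\]
where $Q$ ranges over discrete laws and $\mathcal N_Q(\tau)$ is the $L_2(Q)$ covering number at radius $\tau\|G\|_{L_2(Q)}$. Here $\mathcal N_Q(\tau)\lesssim N_k/\tau$ and $\log N_k\lesssim n_k$. Hence, uniformly in $n$,
\[
\E\sup_\beta\Big|\Gn\sum_{k>\ell}h_{k,\beta}\Big|^2\le\sum_{k>\ell}\E\sup_\beta|\Gn h_{k,\beta}|^2\lesssim\sum_{k>\ell}\Pb(Y\in E_k)\to0\qquad(\ell\to\infty).
\]
Each finite sum is uniformly Lipschitz in $\beta$ and vanishes for $|\beta|>1$, so it is Donsker \citep[Example 19.7]{vdv}. By the last display, the full class is Donsker too.

\paragraph{A root violating the expansion.}
For $n\notin\{n_k\}$, take $\hat\eta=\hat p=1$ and $\hat\beta=\Pn b/V$. For $n=n_k$, take $\hat\eta=\hat p=1+\alpha_k\operatorname{sgn}b$, which is consistent and has $r_n=\delta n^{-2/3}$. Put $T(s)=\Pn\{b\sin(sb)\}$. Since $\int b\sin(sb)=O(1/|s|)$, we have, uniformly over $4\alpha_k^2\le|\beta|\le\alpha_k/8$,
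\begin{equation}\label{eq:bad}
M_n(\beta)=\widetilde m(\beta;\hat p)+(\Pn-\Pb)\gamma=V\beta-\Pn b+n^{-1/2}T(N_k\beta)+o(n^{-1/2}).
\end{equation}

We claim that, with probability tending to one, $T$ takes the value $1/10$ in every interval of length $N_k/n$. We use the classical Riesz product argument for Kronecker's theorem. The variables $b_i=b(Y_i)$ have density at most one. So, with probability at least $1-2(5/6)^n$, we have $|\sum_i\nu_ib_i|\ge6^{-n}$ for all nonzero $\nu\in\{-2,\dots,2\}^n$. Let $\Pi_\pm(s)=\prod_i\{1\pm b_i\sin(sb_i)\}\ge0$. Expand $\Pi_\pm$ and $T\Pi_\pm$ in complex exponentials with frequencies $\sum_i\nu_ib_i$. In each expansion the absolute coefficients sum to at most $2^n$, and the constant terms are $1$ and $\pm\Pn b^2/2$, respectively. Averages over any interval of length $N_k/n$ differ from these constants by at most $2n(12/13)^n$. As $\Pn b^2/2\ge1/8$, for large $n$ the function $T$ exceeds $1/10$ somewhere in the interval and is negative somewhere else. The claim follows by continuity.

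Let $\beta^*=(\Pn b-n^{-1/2}/10)/V$. By the central limit theorem and $n^{-1/2}=\alpha_k^{3/2}$, the interval $[\beta^*,\beta^*+1/n]$ lies in the range where \eqref{eq:bad} holds, with probability tending to one. Let $\hat\beta$ be its first point with $T(N_k\hat\beta)=1/10$, or $\beta^*$ if there is none. Then $\hat\beta$ is consistent and satisfies \eqref{eq:root}, but
\[
\sqrt n\,\big(\hat\beta-\Pn b/V\big)\to-\frac1{10V}\qquad\text{along }n=n_k .
\]
The expansion \eqref{eq:main} would make this limit zero. \qed

\end{document}
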